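# Locality Gaps of Monotone Potentials and Clustering Uncertain Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local search is one of the simplest ways to cluster data, and for k-medians it is a constant factor approximation. On uncertain data, the k-center objective resembles a k-median objective with truncated distances. Guha and Munagala used this connection to approximate it by a primal-dual algorithm, and left open whether local search could do the same job.

We show that it cannot when the search is guided by a monotone potential, meaning any non-decreasing function of the sorted distances from each point to the centers. Suppose that there are $n$ uncertain nodes and that $\nu$ of them appear in expectation. If the potential reads a fixed number of nearest centers per point and $\log\nu\le k\le n^{1/4}$, the locality gap is $\Omega(\log\nu)$, even with swaps of $k/16$ centers. This bound is tight. If the potential reads all the distances, the gap is still $\Omega(\log\nu/\log\log\nu)$ for $k=\lceil\log\nu\rceil$. The potential need not be a sum over points, symmetric, or efficiently computable.

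Giving up monotonicity removes the obstacle. A single-swap search that keeps its centers apart is a 14.1-approximation for independent nodes, in both the assigned and unassigned versions.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Lower bounds, Local search, Clustering

## 1. INTRODUCTION

Records produced by sensors or by automatic extraction are often best described by probability distributions. To cluster such records, one would like to reuse the methods that work for ordinary data. Local search is especially attractive: it maintains a set of centers, and exchanges a few of them whenever a score improves.

In this paper we consider the probabilistic k-center problem of Cormode and McGregor [7], which minimizes the expected maximum distance from a node to its center. Guha and Munagala [10] reduced it to a k-median problem with lengths $\max(d-T,0)$, for a suitable threshold $T$. They showed that the Jain–Vazirani algorithm [12] solves this problem within a factor 6 once $T$ is relaxed to $9T$. They also observed that the analysis of local search [3] does not survive truncation, and left its extension open.

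A bad example for the truncated objective would not settle this question, because local search is free to optimize a different score. Such *non-oblivious* search [13] is known to help for maximum coverage [8] and for k-medians [6]. One could smooth the truncation, raise distances to a power, reward backup centers, or use the expected maximum itself. The question is therefore whether *any* score works.

**Our Results:** A *potential of depth $q$* is an arbitrary function of the distances from every point to its $q$ nearest centers. It is *monotone* if increasing a distance never decreases it. All the scores just mentioned are of this kind. Let $\nu$ be the expected number of nodes that appear, out of $n$. For large $\nu$, we prove the following.

1. Every monotone potential of fixed depth has locality gap $\Omega(\log\nu)$ when $\log\nu\le k\le n^{1/4}$. This holds with swaps of up to $k/16$ centers, and even if the potential is told the optimal value. At depth one, monotonicity is not needed. At full depth, the gap is $\Omega(\log\nu/\log\log\nu)$ for $k=\lceil\log\nu\rceil$ (Section 3).

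2. A smoothed truncation has gap $O(\log\nu)$ with single swaps, so the bound for fixed depth is tight. If the search uses $K$ centers, with $\log \nu\le k\le K\le n^{1/4}$, both bounds become $\log\nu/\log(2K/k)$ up to constants, provided this quantity is large enough (Section 4).

3. A search restricted to well separated centers, which is not monotone, solves the truncated problem within a factor 5 after relaxing $T$ to $13T$. For independent nodes and every $\nu$, this gives a 14.1-approximation in polynomial time (Section 5).

The case $\nu=n$ includes the ordinary k-center problem, so the lower bounds apply there too.

The difficulty in the lower bound is that we know nothing about the potential, and so cannot tailor an example to it. We instead describe a finite family of bad distance profiles. Each is realized in a metric of its own, in which *every* swap leads to a profile that dominates another member of the family. The member that the potential likes best is then a local optimum. Closure of the family is proved by a weighting argument in the spirit of Spencer's tenure game [15].

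**Previous Results.** Gupta and Tangwongsan [11] showed that local search on the $\ell_z$ norm of the distances is a $5z$-approximation for that norm, which gives $O(\log n)$ for k-center. They also gave an example with gap $2z$ for this particular score. Aouad and Segev [2] obtained $O(\log n)$ for ordered k-medians by local search on a surrogate objective. Constant factors for that problem came from LP rounding and primal-dual methods [4, 5].

Cohen-Addad *et al.* [6] improved local search for k-medians with a monotone potential of depth two, and proved a constant lower bound for their family of potentials. We know of no earlier super-constant lower bound for these problems that covers all monotone potentials. Ours also shows that the $O(z)$ bound of [11] is optimal among monotone potentials of fixed depth.

For the assigned version of probabilistic k-center, constants smaller than 14.1 are known by other methods [1]. The purpose of Section 5 is to show what local search needs in order to succeed.

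## 2. PROBLEM STATEMENTS

The input is a finite metric space $(\mathcal P,d)$ and $n$ independent *nodes*. Each node is realized at a random *point* of $\mathcal P$, or is absent. The expected number of nodes present is $\nu$. The *cost* of a solution is the expected maximum distance from a present node to its center, where an empty maximum is zero. There are two versions [7].

**Unassigned Version:** A solution is a set $S\subseteq\mathcal P$ of centers, and each realized node goes to its nearest center.

**Assigned Version:** A solution also fixes the center of each node before the realization.

Let $OPT$ be the least cost with $k$ centers. Call an input *simple* if $\mathcal P=\{1,\dots,n\}$ and node $i$ appears at point $i$ with probability $\nu/n$, being absent otherwise. The two versions coincide on simple inputs. We write $x^+=\max(x,0)$, and $\log$ has base 2.

We treat both versions together using *demands*, which are measures $\mu_j$ on $\mathcal P$ with combined mass $\nu$. In the assigned version, the demands are the distributions of the nodes. In the unassigned version, each point $u$ has one demand, concentrated at $u$, whose mass is the expected number of nodes at $u$.

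DEFINITION 1. *For a non-decreasing function $f$, let*
$$F_f(S)=\sum_j\ \min_{s\in S}\ \sum_{u\in\mathcal P}\mu_j(u)\,f(d(u,s)).$$
*The truncated k-median cost $\mathcal C(S,T)$ is $F_f(S)$ for $f(x)=(x-T)^+$. Let $\mathcal C^*(T)=\min_{|S|\le k}\mathcal C(S,T)$.*

The search maintains $K\ge k$ centers. Unless stated otherwise, $K=k$.

DEFINITION 2. *For $q\le K$, the* profile *of $S$ lists, for each point $u$, the $q$ smallest distances from $u$ to the centers in $S$, in sorted order. A* potential of depth $q$ *is any real function $\Phi$ of the profile. It is* monotone *if it is non-decreasing in every entry.*

The function $\Phi$ may be chosen with knowledge of all parameters, the distributions, the diameter and $OPT$. It has no other access to the metric.

DEFINITION 3. *A $p$-swap replaces at most $p$ centers by equally many other points. A set $S$ is a* local optimum *if no $p$-swap strictly decreases $\Phi$. The* locality gap *is the worst ratio of the cost of a local optimum to $OPT$.*

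In the unassigned version, and on simple inputs in either version, $F_f$ is a monotone potential of depth one. Our general lower bound uses only simple inputs, so the form that a score takes on other inputs is irrelevant to it.

## 3. LOWER BOUND

We begin with the truncated objective itself. We then build the general argument by defining a family of states, constructing a metric for each state, and showing that no swap escapes the family.

### 3.1 The Truncated Objective

LEMMA 3.1. *For every odd $n\ge7$, there is an input with $n$ deterministic nodes, $k=2$ and $OPT\le2$ on which, for every $T\ge0$, the objective $\mathcal C(\cdot,T)$ has a single-swap local optimum of cost $(n-1)/2$.*

PROOF. Let $n=2M+1$. Place the nodes on an isolated point $z$ and on two sets $H,H'$ of $M$ points each. Join all pairs in $H\cup H'$ by edges of length 2. For $1\le\ell\le M-2$, add points $a_\ell$ and $a'_\ell$, joined by edges of length $\ell$ to all of $H$ and $H'$ respectively. Use shortest path distances, capped at $M$.

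Let $\ell$ be the integer in $[1,M-2]$ closest to $\lfloor T\rfloor$. The set $S=\{a_\ell,a'_\ell\}$ has cost $M$. We may assume $T<M$, since otherwise $\mathcal C(S,T)=0$.

Opening $z$ saves $M-T$. It also moves $M$ nodes from distance $\ell$ to $\ell+2$, which adds at least $M\min(1,M-T)\ge M-T$. If $T\ge1$, only $z$ contributes to $\mathcal C(S,T)$, so no other swap helps. If $T<1$, any other swap saves at most 1 and moves at least $M-1$ nodes from distance 1 to distance at least 2. □

This example exploits the corner of $(x-T)^+$, and Section 4 shows that smoothing the corner helps a great deal. We now turn to arbitrary potentials.

### 3.2 States and Weights

Fix integers $K\ge k\ge16$, $\;1\le q\le K$, $\;1\le p\le k/16$ and $2\le L\le k/3$. Put
$$\lambda=\lceil128K/k\rceil,\qquad \Gamma=\binom{q+\lambda}{\lambda},\qquad \omega=\Gamma^{L-1}.$$
Let $\mathcal P=\{1,\dots,n\}$ with $n\ge K^2\Gamma^{2L}$, and let $m=n-K\ge n/2$.

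DEFINITION 4. *A* state *$X$ gives each point a* type *$(\ell,j)$, where $\ell$ is its* level*. Exactly $K$ points have type $(0,1)$; these are the* centers*. Every other point is either* near*, with $1\le\ell<L$ and $1\le j\le q$, or* far*, with type $(L,q)$.*

*The profile $\mathrm{prof}(X)$ gives a point of type $(\ell,j)$ the list of $j$ copies of $\ell$ followed by $q-j$ copies of $\ell+1$.*

We use $(\ell,0)$ as another name for $(\ell+1,q)$. The *weight* of a non-center of type $(\ell,j)$ is
$$W(\ell,j)=\Gamma^\ell\Big/\binom{j+\lambda}{\lambda}.$$
The two names agree, since $W(\ell,0)=\Gamma^\ell=W(\ell+1,q)$. We have $W(\ell,j-1)/W(\ell,j)=1+\lambda/j$. Hence all weights lie between $W(1,q)=1$ and $W(L,q)=\omega$, and
$$W(\ell,j-i)\ \ge\ (1+\lambda i/j)\,W(\ell,j)\qquad\text{for }0\le i\le j.\tag{1}$$

DEFINITION 5. *Let $\Psi$ be the total weight of the non-centers of a state, and let $N$ be its number of far points. The state is* bad *if $N\Psi\ge m^2/(4\omega)$.*

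Bad states exist: make every non-center far. Since $m\le\Psi\le m\omega$, every bad state satisfies
$$N\ \ge\ \frac{m}{4\omega^2}\ \ge\ \frac{n}{\Gamma^{2L}}\ \ge\ K^2.\tag{2}$$

### 3.3 The Metric of a State

Fix a bad state $X$ with centers $S=\{s_0,\dots,s_{K-1}\}$. Let $R=\lfloor k/3\rfloor\ge k/4$ and $U=\Psi/R$. Since $\Gamma^2\ge4q$ and $\omega\ge L$,
$$U\ \ge\ m/R\ \ge\ K\Gamma^2\omega^2\ \ge\ 4qLK\omega.\tag{3}$$

**Packets.** Divide the near points of each type into *packets* of $K$ points, leaving fewer than $K$ *loose* points of that type. A packet weighs at most $K\omega$. All loose points together weigh at most $q(L-1)K\omega$.

**Segments.** List the packets and loose points in order of level. Their total weight is $\Psi_0=\Psi-\omega N$. Cut this list into $R$ consecutive, possibly empty, *segments*, making the $i$-th cut as soon as the accumulated weight reaches $i\Psi_0/R$. The weight of each segment is within $K\omega$ of $\Psi_0/R$.

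**Clusters.** Within each segment, the points of each level form a *cluster*. This gives at most $R+L-2$ non-empty clusters. Divide the far points as evenly as possible into $R$ further clusters.

**Anchors.** Give each near point of type $(\ell,j)$ a set of $j$ centers, called its *anchors*. In a packet $u_0,\dots,u_{K-1}$, the anchors of $u_a$ are $s_a,\dots,s_{a+j-1}$, with indices modulo $K$. Thus each center anchors exactly $j$ points of the packet. Loose points get arbitrary anchors.

DEFINITION 6. *Join every two centers, and every two points of the same cluster, by an edge of length 1. Join each near point of level $\ell$ to its anchors by edges of length $\ell$. Let $d_X$ be the shortest path distance, capped at $L$.*

LEMMA 3.2. *The metric $d_X$ has the following properties.*

*(a) $\mathcal P$ is a union of at most $k$ sets of diameter at most 1.*

*(b) Each cluster has weight at most $2U$ and contains at most $2N/R$ far points.*

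*(c) A near point of level $\ell$ is at distance $\ell$ from its anchors, $\ell+1$ from the other centers, and at least $\ell+1$ from all other clusters. A far point is at distance $L$ from everything outside its cluster.*

*(d) The profile of $S$ is $\mathrm{prof}(X)$.*

PROOF. For (a), the clusters together with $S$ number at most $2R+L-1\le k$.

For (b), a near cluster weighs at most $U+K\omega\le2U$ by (3). A far cluster has at most $\lceil N/R\rceil\le2N/R$ points by (2), and so weighs at most $2\omega N/R\le2U$.

For (c), every edge leaving a near cluster of level $\ell$ has length $\ell$. A path from $u$ to a point outside its cluster therefore has length at least $\ell+1$, unless it is a single edge to an anchor of $u$. Every other center is one step from an anchor. No edge leaves a far cluster.

Part (d) follows from (c), since distinct centers are at distance 1. □

### 3.4 The Effect of a Swap

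Consider a swap that closes $A\subseteq S$ and opens $B\subseteq\mathcal P\setminus S$, where $|A|=|B|=t\le p$. Let $S'=(S\setminus A)\cup B$. Call a cluster *hit* if it meets $B$. Define a new state $X'$ as follows.

- The points of $S'$ are the centers.
- The points of $A$, and the remaining points of hit clusters, get type $(1,q)$.
- In a cluster that is not hit, far points stay far, and a near point of type $(\ell,j)$ with $i$ anchors in $A$ gets type $(\ell,j-i)$.

LEMMA 3.3. *In the metric $d_X$, the profile of $S'$ is at least $\mathrm{prof}(X')$ in every entry. If $q=1$, the two are equal.*

PROOF. Distinct points are at distance at least 1, which handles the first two kinds of points. For a cluster that is not hit, apply Lemma 3.2(c). A far point is at distance $L$ from all of $S'$. A near point has exactly $j-i$ centers of $S'$ at distance $\ell$, and all others at distance at least $\ell+1$.

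Now let $q=1$. Since $S\setminus A$ is non-empty, each point of $A$ has a center at distance 1, and each near point of level $\ell$ has a center within $\ell+1$. Each non-center in a hit cluster is at distance 1 from $B$. So all the bounds are attained. □

The next lemma is the heart of the argument. Opening a center helps only one cluster, whereas closing a center hurts every packet.

LEMMA 3.4. *If $X$ is bad, then $X'$ is bad.*

PROOF. Let $N'$ and $\Psi'$ refer to $X'$, and put $x=t/R\le1/4$. At most $t$ clusters are hit, so Lemma 3.2(b) gives
$$N'\ \ge\ (1-2x)N\ \ge\ N/2 .$$

First suppose that $\omega N>\Psi/2$. Then $N>m/(2\omega)$. Since $\Psi'\ge m$, we get $N'\Psi'\ge m^2/(4\omega)$, as required.

Now suppose that $\omega N\le\Psi/2$, so that $\Psi_0\ge\Psi/2$. By (3), the packets in any one segment weigh at least
$$U/2-K\omega-q(L-1)K\omega\ \ge\ U/4 .$$
At least $R-t\ge3R/4$ segments contain no point of $B$. Hence the packets in clusters that are not hit weigh at least $3\Psi/16$ in total.

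Take such a packet, of type $(\ell,j)$, and let $i_u$ be the number of anchors of $u$ in $A$. Each center anchors $j$ points of the packet, so $\sum_u i_u=tj$. By (1), the new weight of the packet is at least
$$W(\ell,j)\sum_u\Big(1+\frac{\lambda i_u}{j}\Big)=K\,W(\ell,j)\Big(1+\frac{\lambda t}{K}\Big).$$
These packets therefore gain a total weight of at least
$$\frac{3\Psi}{16}\cdot\frac{\lambda t}{K}\ \ge\ \frac{24t}{k}\,\Psi\ \ge\ 6x\Psi .$$
Only hit clusters lose weight, and they lose at most $2tU=2x\Psi$. Thus $\Psi'\ge(1+4x)\Psi$. Since $x\le1/4$,
$$N'\Psi'\ \ge\ (1-2x)(1+4x)\,N\Psi\ \ge\ N\Psi .\qquad\square$$

### 3.5 The Locality Gap

THEOREM 3.5. *Let $K\ge k\ge16$, $q\le K$, $p\le k/16$, $2\le L\le k/3$ and $n\ge K^2\Gamma^{2L}$, where $\Gamma=\binom{q+\lceil128K/k\rceil}{q}$. Let $\Phi$ be a monotone potential of depth $q$ on $n$ points, or an arbitrary potential if $q=1$. Then there is a metric of diameter $L$ and minimum distance 1 such that:*

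*(a) some $k$ centers cover all points within distance 1; and*

*(b) some $p$-swap local optimum of $\Phi$ with $K$ centers leaves at least $n/\Gamma^{2L}$ points at distance $L$.*

PROOF. Among the finitely many bad states, choose $X$ to minimize $\Phi(\mathrm{prof}(X))$. Use the metric $d_X$ and the centers $S$ of $X$. Lemma 3.2 and (2) give (a) and the number of points at distance $L$.

Let $S'$ result from a $p$-swap, and let $X'$ be the corresponding state. Then
$$\Phi(S')\ \ge\ \Phi(\mathrm{prof}(X'))\ \ge\ \Phi(\mathrm{prof}(X))\ =\ \Phi(S).$$
The first inequality is Lemma 3.3. The second holds because $X'$ is bad, by Lemma 3.4. □

COROLLARY 3.6. *Let $16\le k\le K\le n^{1/4}$ and $p\le k/16$. Suppose that*
$$L=\Big\lfloor\min\Big(\frac k3,\ \frac{\log\nu}{4\log\Gamma}\Big)\Big\rfloor\ \ge\ 2 .$$
*Then every potential as in Theorem 3.5 has locality gap at least $(1-1/e)L$, in both versions.*

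PROOF. We have $\Gamma^{2L}\le\sqrt\nu\le n/K^2$, so the theorem applies. Use the simple input. Every metric $d_X$ has diameter $L$ and
$$OPT=1-(1-\nu/n)^{n-k}\le1 .$$
So knowledge of these two values leads to the same $\Phi$ for all states. The local optimum leaves at least $n/\nu$ points at distance $L$, and one of their nodes appears with probability at least $1-1/e$. □

Since $\Gamma\le\min\{(\lambda+1)^q,(q+1)^\lambda\}$, we obtain the following for $k\ge\log\nu$, whenever $L\ge2$.

- For fixed $q$, the gap is $\Omega(\log\nu/\log(2K/k))$.
- For $K=O(k)$, the gap is $\Omega(\log\nu/\log(q+1))$. Taking $q=K=k=\lceil\log\nu\rceil$ gives $\Omega(\log\nu/\log\log\nu)$.

Theorem 3.5 has three further consequences. In the first two, $q$ is fixed and $K=k$.

**Truncated k-medians.** Our instances have $\mathcal C^*(1)=0$, while $\mathcal C(S,\alpha)>0$ for every $\alpha<L$. So for $\log n\le k\le n^{1/4}$, a guarantee $\mathcal C(S,\alpha T)\le\beta\,\mathcal C^*(T)$ for all local optima forces $\alpha=\Omega(\log n)$, whatever the value of $\beta$. The primal-dual algorithm achieves $\alpha=9$ and $\beta=6$ [10].

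**Norms.** For $z\ge2$, take $L=\lfloor z\rfloor$ and large enough $k$ and $n$. The $\ell_z$ norm of the distances is at least $Ln^{1/z}/\Gamma^2$ at the local optimum, and at most $n^{1/z}$ at the optimum. The gap for this norm is therefore $\Omega(z)$.

**Smaller sets.** A monotone potential gains nothing from sets of fewer than $K$ centers, where missing distances are read as $+\infty$. Any such set with at most $p$ points outside $S$ is contained in the result of a $p$-swap, and is therefore no better than $S$.

## 4. MATCHING UPPER BOUND

We first relate $OPT$ to $\mathcal C^*(T)$ and recall the standard test swaps. Both tools are used again in Section 5.

### 4.1 Bounds on OPT

The next lemma is the truncation principle of [10, 14], with the constant given by the usual exponential estimate.

LEMMA 4.1. *(a) With the assignment attaining $\mathcal C(S,T)$, the cost of $S$ is at most $T+\mathcal C(S,T)$.*

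*(b) For every $a>0$, there is a $T\in\{d(u,v):u,v\in\mathcal P\}$, possibly zero, with*
$$aT+\mathcal C^*(T)\le\frac{a}{1-e^{-a}}\,OPT .$$

PROOF. Let $Y_i$ be the distance traveled by node $i$, or zero if it is absent. Part (a) follows by taking expectations in $\max_iY_i\le T+\sum_i(Y_i-T)^+$.

For (b), take the $Y_i$ of an optimal solution and let $M(r)=\sum_i\Pr[Y_i>r]$. By independence and concavity,
$$OPT\ \ge\ \int_0^\infty\big(1-e^{-M(r)}\big)\,dr\ \ge\ \frac{1-e^{-a}}{a}\int_0^\infty\min(a,M(r))\,dr .$$
Let $T$ be the least $r\ge0$ with $M(r)\le a$. It is zero or a distance. The last integral equals $aT+\sum_i\mathbf E(Y_i-T)^+$, which is at least $aT+\mathcal C^*(T)$. □

### 4.2 Test Swaps

Fix $T$, $f$ and $S$. Let the centers $O$ and the assignment $\pi^*$ attain $\mathcal C^*(T)$, and let the assignment $\pi$ attain $F_f(S)$. For $o\in O$, let $\eta(o)$ be a nearest center in $S$. For a demand $j$ and a point $u$, write
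$$D=d(u,\pi(j)),\quad D^*=d(u,\pi^*(j)),\quad D'=d(u,\eta(\pi^*(j))),\quad y=(D^*-T)^+ .$$
Let $\langle\cdot\rangle$ denote the sum over $j$ and $u$ with weights $\mu_j(u)$. Thus $\langle1\rangle=\nu$ and $\langle y\rangle=\mathcal C^*(T)$. By the choice of $\eta$ and the triangle inequality,
$$D'\ \le\ D+2D^*\ \le\ D+2T+2y.\tag{4}$$

Let $\theta=2$ if $K<2k$, and $\theta=2k/K$ otherwise. The pairing used for $K<2k$ is due to Gupta and Tangwongsan [11].

LEMMA 4.2. *Let $|S|=K\ge k$. There is a random choice of centers $s(o)\in S$, for $o\in O$, with the following property. For any $O_1\subseteq O$, let $\chi$ indicate that $\pi^*(j)\in O_1$. Then*
$$\sum_{o\in O_1}\mathbf E\big[F_f(S-s(o)+o)-F_f(S)\big]\ \le\ \big\langle\chi\,(f(D^*)-f(D))\big\rangle+\theta\,\big\langle(f(D')-f(D))^+\big\rangle .$$

PROOF. Call a center *free* if it lies outside $\eta(O)$. If $K\ge2k$, let $s(o)$ be a uniformly random free center; there are at least $K/2$ of these.

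Otherwise, let $s(o)=\eta(o)$ whenever $o$ is the only preimage of $\eta(o)$. If $h$ points of $O$ remain, they have at most $h/2$ images, so there are at least $h/2$ free centers. Pair the remaining points with free centers, using each at most twice.

In both cases, each center is chosen at most $\theta$ times in expectation, and $s(o)\ne\eta(o')$ for all $o'\ne o$. After the swap, send the demands with $\pi^*(j)=o$ to $o$. Send the other demands of $s(o)$ to $\eta(\pi^*(j))$, which is still open. Summing the changes over $O_1$ proves the bound. □

### 4.3 Smoothed Truncation

Suppose that $OPT>0$, and let $2\,OPT\le T\le4\,OPT$. Lemma 4.1(b) with $a=1$ gives $\mathcal C^*(T)\le T$, since $\mathcal C^*$ is non-increasing.

DEFINITION 7. *Let $b=\frac12\ln\big(1+\frac1{2\theta}\big)$ and $\rho=1+\ln(1+\nu)/b$. The* smoothed truncation *is*
$$f(x)=\frac Tb\,\ln\!\big(1+e^{\,b(x/T-\rho)}\big).$$

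Note that $b\ge1/9$ and $b=\Theta(\log(2K/k))$.

THEOREM 4.3. *For independent nodes and in both versions, every single-swap local optimum of $F_f$ with $K\ge k$ centers has cost*
$$O\Big(1+\frac{\log(1+\nu)}{\log(2K/k)}\Big)\cdot OPT .$$

PROOF. The function $f$ is increasing and 1-Lipschitz, and $f(x)\ge(x-\rho T)^+$. Since $\ln(1+cw)\le c\ln(1+w)$ for $c\ge1$ and $w\ge0$, we have $f(x+2T)\le e^{2b}f(x)$. By (4),
$$(f(D')-f(D))^+\ \le\ \frac{f(D)}{2\theta}+2y .$$
Also $\nu f(T)\le T/b\le9T$, so $\langle f(D^*)\rangle\le\nu f(T)+\langle y\rangle\le10T$.

Apply Lemma 4.2 with $O_1=O$. Each term on its left side is non-negative. This follows from local optimality, or from $S-s(o)+o\subseteq S$ when $o\in S$. Therefore
$$F_f(S)\ \le\ 10T+\tfrac12F_f(S)+2\theta T,$$
and so $\mathcal C(S,\rho T)\le F_f(S)\le28T$. By Lemma 4.1(a), the cost is at most $(\rho+28)T$. □

If $OPT=0$, take $T=0$ and $f(x)=x$. Then Lemma 4.2 and (4) give $F_f(S)=0$.

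## 5. SEPARATED CENTERS

In the local optima of Theorem 3.5, all centers lie within distance 1 of each other, and a monotone potential cannot penalize them for this. We now forbid such solutions.

Separation is familiar from deterministic k-center [9] and from LP rounding with truncated costs [4]. Here we combine it with a length function that is flat over the range in which demands move between separated centers.

DEFINITION 8. *A set is $T$-separated if its pairwise distances exceed $12T$. A* move *adds one point or swaps one center, and must produce a $T$-separated set of size at most $k$. Let*
$$f_T(x)=\min\{(x-T)^+,\,4T\}+(x-13T)^+ .$$

The function $f_T$ is non-decreasing and 1-Lipschitz. It vanishes on $[0,T]$ and equals $4T$ on $[5T,13T]$. Separation is a non-monotone condition on the profile of depth two: whenever the first entry is zero, the second must exceed $12T$.

LEMMA 5.1. *Let $f=f_T$ and $\delta\ge0$. Suppose that $S$ is non-empty and $T$-separated, $|S|\le k$, and no move takes $F_f$ below $(1-\delta)F_f(S)$. Then*
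$$\mathcal C(S,13T)\ \le\ 5\,\mathcal C^*(T)+k\delta F_f(S).$$

PROOF. Use the notation of Section 4.2, with $O_1=\{o\in O:d(o,S)>12T\}$. If $|S|=k$, the test swaps for $O_1$ are moves, and Lemma 4.2 gives
$$\big\langle\chi\,(f(D)-f(D^*))\big\rangle\ \le\ 2\big\langle(f(D')-f(D))^+\big\rangle+k\delta F_f(S).\tag{5}$$
If $|S|<k$, adding any $o\in O_1$ is a move, and (5) holds even without its first term on the right.

Fix $j$ and $u$, and let $o=\pi^*(j)$, $s=\pi(j)$ and $s'=\eta(o)$.

*Case $\chi=0$.* Here $D'\le D^*+12T\le13T+y$. If $s\ne s'$, separation gives
$$12T<d(s,s')\le2d(s,o)\le2(D+D^*),$$
so $D\ge5T-y$. Then $f(D')\le4T+y$ and $f(D)\ge4T-y$. If $s=s'$, then $D'=D$. Either way,
$$(f(D')-f(D))^+\le2y\qquad\text{and}\qquad(D'-13T)^+\le y.\tag{6}$$

*Case $\chi=1$.* We claim that
$$(f(D')-f(D))^+\le2T+2y\qquad\text{and}\qquad f(D)-f(D^*)\ge4T+(D-13T)^+-y.\tag{7}$$
The first bound follows from (4). If $D\ge5T$, the second follows from $f(D^*)\le y$. If $D<5T$, then $D^*>12T-D\ge7T$, and the second bound follows from
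$$y-f(D^*)=\min(D^*,13T)-5T\ \ge\ 7T-D\ \ge\ 4T-f(D).$$

Substitute (6) and (7) into (5). The terms $4T\langle\chi\rangle$ cancel, leaving
$$\langle\chi\,(D-13T)^+\rangle\ \le\ \langle\chi y\rangle+4\langle y\rangle+k\delta F_f(S).$$
Finally, assign the demands with $\chi=1$ by $\pi$, and send the others to $\eta(\pi^*(j))$. By (6), the latter contribute at most $\langle(1-\chi)y\rangle$ at threshold $13T$. Adding the two contributions proves the lemma. □

---

**Separated Local Search**

Let $\epsilon=1/300$ and $\delta=\epsilon/(kn)$.

1. **for** each $T\in\{d(u,v):u,v\in\mathcal P\}$ do:
   - Let $S_T$ consist of any one point.
   - **while** some move takes $F_{f_T}$ below $(1-\delta)F_{f_T}(S_T)$, make that move.
2. **Output** the set $S_T$ minimizing $13T+\mathcal C(S_T,13T)$, with the assignment attaining $\mathcal C(S_T,13T)$.

Figure 1: Local search for both versions of probabilistic k-center.

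---

THEOREM 5.2. *For independent nodes, the algorithm in Figure 1 runs in polynomial time and is a 14.1-approximation for both versions.*

PROOF. For rational input, the values of $F_{f_T}$ have a common denominator and polynomial bit length. Each move multiplies the value by less than $1-\delta$, so there are polynomially many moves.

We have $F_{f_T}(S_T)\le4Tn+\mathcal C(S_T,13T)$. Lemma 5.1 therefore gives
$$(1-\epsilon)\,\mathcal C(S_T,13T)\le5\,\mathcal C^*(T)+4\epsilon T .$$
Choose $T$ by Lemma 4.1(b) with $a=13/5$. By Lemma 4.1(a), the output costs at most
$$13T+\mathcal C(S_T,13T)\ \le\ \frac{13T+5\,\mathcal C^*(T)}{1-\epsilon}\ \le\ \frac{13\,OPT}{(1-\epsilon)(1-e^{-13/5})}\ \le\ 14.1\,OPT.\qquad\square$$

## 6. CONCLUSIONS

Truncation makes probabilistic k-center behave like k-medians for the primal-dual method, but the analogy breaks down for local search. For $\log\nu\le k\le n^{1/4}$, the best monotone potential of fixed depth has gap $\Theta(\log\nu)$. Keeping the centers apart restores a constant factor.

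Several questions remain. At depth $q$, our lower bound loses a factor $\log(q+1)$, and we do not know whether deeper potentials can realize this saving. In particular, we prove no super-constant bound at full depth when $k=n^{\Omega(1)}$. Our instance depends on the potential, so Theorem 3.5 does not address algorithms that try many potentials or choose their starting solution carefully. It also does not cover scores that see which center is responsible for each distance. Finally, it would be interesting to find families of profiles that are closed under swaps for other problems, since any such family gives a lower bound for all monotone potentials at once.
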